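\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Not}{\mathit{not}\,}
\newcommand{\lto}{\leftarrow}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\PSM}{\mathit{PSM}}
\newcommand{\PPE}{\mathit{PPE}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Sup}{\mathit{Sup}}
\newcommand{\Vio}{\mathit{Vio}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}

\title{Minimal Induction from Complete Stable Models with\\ Background Knowledge Is $\Sigma_2^p$-Hard to Approximate}
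\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In induction from complete stable models, as defined by Hu et al.\ for possibilistic logic programs, a background program and the list of all intended models are given. Rules over the same atoms must be added so that the program has exactly these models. Every solvable task of size $N$ can be solved in polynomial time with at most $2N$ rules, by memorising the list. We prove that essentially nothing better can be guaranteed in polynomial time, even with an NP oracle, unless the polynomial hierarchy collapses. For every $\eps>0$ there is a constant $k$ such that it is $\Sigma_2^p$-hard to distinguish tasks that can be solved with $k$ rules from tasks that need more than $N^{1-\eps}$ rules. A polynomial gap is already $\Sigma_2^p$-hard for $k=2$. The lower bounds need only one weight, and they remain valid if hypotheses may contain constraints, choice rules and disjunction. They use normal background programs with positive loops, and they assume that no atoms are invented.
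\end{abstract}

\section{Introduction}

Inductive logic programming under stable models looks for the rules that are missing from a nonmonotonic knowledge base (Sakama and Inoue 2009; Law et al.\ 2014). Learners in this area prefer small hypotheses. A small hypothesis can be read by an expert, and compression of the data is the classical reason to expect generalisation (Blumer et al.\ 1987).

Hu et al.\ (2025) developed such a framework for possibilistic normal logic programs (poss-NLPs). A hypothesis may use any rule over the atoms of the task, and it is \emph{minimal} if it has the fewest rules. They characterised the solvable tasks and gave two algorithms. The first writes the examples into the hypothesis one by one. The second searches for a minimal solution and has a doubly exponential time bound. They also singled out \emph{complete} tasks, in which the positive examples are all the intended models. This is the situation when, for instance, all steady states of a system have been observed. They did not determine the complexity of minimal solutions, and they named scalability and richer hypothesis languages as future work.

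\begin{example}\label{ex:clinic}
A clinic has three drugs. The atom $u_i$ says that drug $i$ is given and $v_i$ that it is withheld. Any two drugs make the third necessary, and a treatment must be approved. With all weights equal to $1$, the background consists of the rules
\[
u_i\lto\Not v_i,\qquad v_i\lto\Not u_i,\qquad u_l\lto u_i,u_j,\qquad \mathit{ok}\lto\Not\mathit{ok},
\]
where $\{i,j,l\}=\{1,2,3\}$. It has no stable model, because the rules for approval are missing. We observe that exactly the four treatments with at most one drug are approved. Writing down these models takes sixteen rules, but the two rules $\mathit{ok}\lto\Not u_1$ and $\mathit{ok}\lto\Not u_2$ already explain them.

If the rules $u_l\lto u_i,u_j$ are removed from the background, the same hypothesis also approves drugs $1$ and $3$ together. Its correctness thus depends on interpretations that occur nowhere in the data.
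\end{example}

Suppose that only a few rules are missing. Can a learner find a hypothesis that is substantially smaller than the data? NP-hardness would not settle this question, since current learners call solvers for NP-hard problems as a matter of course. We therefore give the learner an NP oracle. The answer is still negative, with an essentially optimal gap. Writing $N$ for the size of a complete task and $\A$ for its set of atoms, our contributions are the following.

\begin{itemize}[leftmargin=*]
\item For every $\eps>0$ there is a constant $k$ such that it is $\Sigma_2^p$-hard to distinguish tasks solvable with $k$ rules from tasks that need more than $N^{1-\eps}$ rules (Theorem~\ref{thm:main}). The exponent is optimal, because $2N$ rules always suffice for a solvable task and can be found in polynomial time (Proposition~\ref{prop:mem}).
\item For every fixed $k\ge2$, it is $\Sigma_2^p$-hard to distinguish $k$ rules from $|\A|^{\Omega(k)}$ rules, even if the background has $O(|\A|)$ rules with at most two body literals each (Theorem~\ref{thm:small}). Hence the minimal solution problem is $\Sigma_2^p$-complete. In an unweighted task, a single missing rule can be found with an NP oracle (Proposition~\ref{prop:one}).
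\item Both lower bounds hold against hypotheses with constraints, choice rules, double negation and disjunction. The first also carries over to partial examples (Corollary~\ref{cor:partial}). In contrast, if the missing rules of an unweighted task are constraints, a randomised algorithm with an NP oracle loses only a factor $|\A|+1$ (Proposition~\ref{prop:constraints}).
\end{itemize}

All lower bounds are worst-case results for hypotheses without invented atoms, and their backgrounds contain positive loops.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} gives the algorithms and Section~\ref{sec:hard} the hardness results. Section~\ref{sec:variants} treats two variants, Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} lists open problems. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Programs and stable models}

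Let $\A$ be a finite set of atoms. An \emph{extended rule} has the form
\[
a_1\vee\dots\vee a_h\lto X,\ \Not X',\ \Not\Not X''\qquad(h\ge0;\ X,X',X''\subseteq\A).
\]
It is \emph{normal} if $h=1$ and $X''=\emptyset$, and a \emph{constraint} if $h=0$. A choice rule for $a$ is a rule with head $a$ and $\Not\Not a$ in its body. The reduct $P^M$ of a program $P$ by $M\subseteq\A$ contains $a_1\vee\dots\vee a_h\lto X$ for each rule with $X'\cap M=\emptyset$ and $X''\subseteq M$. The set $M$ is a \emph{stable model} of $P$, written $M\in\SM(P)$, if it is a minimal model of $P^M$ (Gelfond and Lifschitz 1988; Lifschitz et al.\ 1999). For a normal logic program (NLP), this means that $M$ is the least model $\Cn(P^M)$.

Let $\mathcal Q$ be a finite chain of weights with greatest element $\mu$. A \emph{poss-NLP} $\ov P$ is an NLP $P$ with a weight on each rule. A \emph{possibilistic interpretation} $\ov M$ is a set $M\subseteq\A$, its \emph{projection}, with a weight on each element. The union $\ov P_1\sqcup\ov P_2$ keeps the larger weight of a common rule.

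A rule whose body is true in $M$ \emph{derives} its head from $\ov M$. The weight derived is the minimum of the rule's weight and the weights of its positive body atoms. The consequence operator gives each derived atom the largest such weight. We call $\ov M$ a \emph{poss-stable model}, written $\ov M\in\PSM(\ov P)$, if it is the least fixpoint of this operator for the weighted reduct $\ov P^M$. This can be checked in polynomial time.

\begin{proposition}[Nicolas et al.\ 2006]\label{prop:proj}
For every poss-NLP $\ov P$, the map $\ov M\mapsto M$ is a bijection from $\PSM(\ov P)$ to $\SM(P)$.
\end{proposition}

\subsection{Complete induction tasks}

\begin{definition}[Complete task; Hu et al.\ 2025]
A \emph{complete task} is a pair $T=\langle\ov B,E^+\rangle$ consisting of a poss-NLP and an explicit list of possibilistic interpretations. A \emph{solution} is a poss-NLP $\ov H$ over the atoms and weights of $T$ such that $\PSM(\ov B\sqcup\ov H)=E^+$.
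\end{definition}

We write $\opt(T)$ for the least number of rules in a solution. The \emph{size} of $T$ is
\[
N=\|B\|+|\A|\,(|E^+|+1),
\]
where $\|B\|$ counts the occurrences of atoms in $B$. A task is \emph{ordinary} if it has only one weight, which is then omitted. An \emph{extended solution} of an ordinary task is a set $H$ of extended rules over $\A$ with $\SM(B\cup H)=E^+$.

The list $E^+$ is \emph{incomparable} if the projections of any two distinct members are $\subseteq$-incomparable. It is \emph{coherent} with $\ov P$ if, for every $\ov M\in E^+$, each atom derived from $\ov M$ by a rule of $\ov P$ occurs in $\ov M$ with at least the derived weight. Let
\[
\PPE(E^+)=\{(a\lto\Not(\A\setminus M),\ \alpha)\mid \ov M\in E^+,\ (a,\alpha)\in\ov M\}.
\]

\begin{proposition}[Hu et al.\ 2025, Section 3]\label{prop:hu}
If $E^+\subseteq\PSM(\ov P\sqcup\ov H)$ for some poss-NLP $\ov H$, then $E^+$ is incomparable and coherent with $\ov P$. Conversely, these two conditions imply $E^+\subseteq\PSM(\ov P\sqcup\PPE(E^+))$.
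\end{proposition}

\section{Algorithms for Complete Tasks}\label{sec:upper}

A complete task may have exponentially many implicit negative examples, but they can be blocked in groups. Order the atoms and read interpretations as bit strings. A \emph{gap} of a nonempty list $\mathcal L$ of interpretations is a string that is not a prefix of any member of $\mathcal L$, although each of its proper prefixes is. There are at most $|\A|\,|\mathcal L|$ gaps, and an interpretation lies outside $\mathcal L$ exactly when it extends a gap.

\medskip
\noindent\textbf{Algorithm} \textsc{Memorise}$(\ov B,E^+)$
\begin{enumerate}[nosep]
\item Let $\mathcal L$ consist of the projections of the examples and the interpretation $\A$.
\item For each gap of $\mathcal L$, with true atoms $X$ and false atoms $X'$, pick $a\in X'$ and form the \emph{gap rule} $(a\lto X,\Not X',\ \mu)$. Here $X'\ne\emptyset$ because $\A\in\mathcal L$.
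\item Return the gap rules together with $\PPE(E^+)$.
\end{enumerate}

\begin{proposition}[Correctness of \textsc{Memorise}]\label{prop:mem}
The algorithm runs in polynomial time and returns at most $2N$ rules. Its output is a solution if the task is solvable, and also if $E^+$ is nonempty, incomparable and coherent with $\ov B$.
\end{proposition}

When just one rule is missing, an oracle does much better than memorisation.

\begin{proposition}[One missing rule]\label{prop:one}
Given an ordinary complete task, a polynomial-time algorithm with an NP oracle finds a solution with at most one rule, or reports that there is none.
\end{proposition}

\section{Hardness of Finding Small Solutions}\label{sec:hard}

We reduce from the $\Sigma_2^p$-complete problem of evaluating
\[
\Phi\;=\;\exists x\in\{0,1\}^r\ \forall y\in\{0,1\}^s\ \neg\varphi(x,y),
\]
where $\varphi$ is a Boolean formula and $1\le r,s\le|\varphi|$ (Stockmeyer 1976). We say that $y$ \emph{refutes} $x$ if $\varphi(x,y)$ is true.

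Intuitively, the examples will be small sets of features. The background will also admit certain large sets, which encode refutations. An irrefutable $x$ yields $k$ rules that support all the small sets and none of the large ones. If every $x$ can be refuted, then any hypothesis that generalises from the examples also lets in a large set.

\subsection{A background that hides a computation}

Let $F$ be a set of $n$ \emph{features}, each with two atoms $u_f$ and $v_f$. For $I\subseteq F$, put
\[
\enc(I)=\{u_f\mid f\in I\}\cup\{v_f\mid f\notin I\}.
\]
Let $\Gamma$ be a circuit of binary AND and OR gates over these atoms, with gate set $\mathcal G$ and output gate $o$. By De Morgan's laws, every Boolean circuit on subsets of $F$ can be put in this form with a linear increase in size. Let $\mathcal E$ be a possibly empty list of subsets of $F$. The program $B(\Gamma,\mathcal E)$ uses the gates as atoms, together with one more atom $p$:
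\[
\begin{array}{ll}
u_f\lto\Not v_f,\quad v_f\lto\Not u_f & \text{for } f\in F,\\
g\lto a,b & \text{for each gate } g=a\wedge b,\\
g\lto a,\quad g\lto b & \text{for each gate } g=a\vee b,\\
o\lto\enc(I) & \text{for } I\in\mathcal E,\\
g\lto o & \text{for } g\in\mathcal G,\\
o\lto\Not o,\quad p\lto\Not p.
\end{array}
\]
The program \emph{admits} $I$ if $\Gamma$ accepts $\enc(I)$ or $I\in\mathcal E$. Put $M_I=\enc(I)\cup\mathcal G\cup\{p\}$. All gates are true in every $M_I$, so a hypothesis learns nothing by inspecting them. The next lemma makes this precise. An \emph{interval} is a possibly empty family $[P,W]=\{I\mid P\subseteq I\subseteq W\}$ with $P,W\subseteq F$.

\begin{lemma}[Rules act as intervals]\label{lem:interval}
Let $B=B(\Gamma,\mathcal E)$.
\begin{enumerate}[label=(\roman*),nosep]
\item With every extended rule $\rho$ over the atoms of $B$ one can associate intervals $\Sup(\rho)$ and $\Vio(\rho)$ such that, for every set $H$ of such rules and every admitted $I$,
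\[
M_I\in\SM(B\cup H)\iff I\in\bigcup_{\rho\in H}\Sup(\rho)\ \text{ and }\ I\notin\bigcup_{\rho\in H}\Vio(\rho).
\]
\item If $H$ consists of rules $p\lto\Not\{u_f\mid f\in F_j\}$ with $F_j\subseteq F$, then $\SM(B\cup H)$ consists exactly of the $M_I$ such that $I$ is admitted and disjoint from some $F_j$.
\end{enumerate}
\end{lemma}

\begin{example}
The rule $p\lto u_1,\Not u_2$ supports the interval $[\{1\},F\setminus\{2\}]$ and is violated nowhere. The rule $v_3\lto u_1,u_2$ is violated on $[\{1,2,3\},F]$, so it acts as a constraint.
\end{example}

\subsection{Sets that carry refutations}

To each $x$ we attach $k$ disjoint sets. They are chosen so that a moderately dense set can avoid one of them for only a few strings $x$, and so that these strings can be listed.

\begin{lemma}[Decoding from avoidance]\label{lem:decode}
Let $k\ge2$, let $q\ge4kr$ be a power of two, and let $\Omega$ be the set of the $q^{12}$ bit strings of length $12\log_2q$. There are sets $Z_{x,j}\subseteq\Omega$, for $x\in\{0,1\}^r$ and $1\le j\le k$, with the following properties.
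\begin{enumerate}[label=(\roman*),nosep]
\item For each $x$, the sets $Z_{x,1},\dots,Z_{x,k}$ are pairwise disjoint.
\item From any $Y\subseteq\Omega$ with $|Y|\ge q^{11}$, one can compute in time $q^{O(1)}$ a list $\Lambda(Y)\subseteq\{0,1\}^r$ of at most $2q^4$ strings. It contains every $x$ such that $Y\cap Z_{x,j}=\emptyset$ for some $j$.
\end{enumerate}
\end{lemma}

Fix an integer $k\ge2$ and a rational number $0<\beta\le1/15$. Let $n$ be a power of two and $F=\{0,1\}^{\log_2n}$. Let $q$ be the least power of two with $q\ge4n^\beta$, and put $\tau=n^{14\beta-1}$. We require
\begin{equation}\label{eq:large}
n^\beta\ge k|\varphi|\qquad\text{and}\qquad n/q^{13}\ge k+(k+1)/\tau.
\end{equation}
Since $q<8n^\beta$, the second condition holds once $n$ exceeds a constant depending on $k$ and $\beta$. Group the features by their first $12\log_2q$ bits. This gives $q^{12}$ \emph{classes} of equal size, which we identify with the elements of $\Omega$.

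\begin{definition}[Refuting set]
For $I\subseteq F$, let $Y(I)$ be the set of classes that contain at least $k$ elements of $I$. The \emph{signature} of $I$ is the string of bits $|I\cap\omega|\bmod2$, for $\omega\in Y(I)$ in lexicographic order. The set $I$ is \emph{refuting} if $|Y(I)|\ge q^{11}$ and its signature begins with $y^1\cdots y^L$, where $\Lambda(Y(I))=(x^1,\dots,x^L)$ and each $y^i\in\{0,1\}^s$ refutes $x^i$.
\end{definition}

There is room for the refutations, since $Ls\le2q^5\le q^{11}$. Whether $I$ is refuting can be decided in time polynomial in $n$, with an exponent that does not depend on $k$ or $\beta$. The same holds for the property ``$I$ is refuting or $|I|<k$''. Hence there is an absolute integer constant $c_0$ such that, for either property, we can construct in polynomial time a circuit $\Gamma$ for which $B(\Gamma,\mathcal E)$ has at most $n^{c_0}$ atoms.

\subsection{Choosing the examples}

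A hypothesis can exclude refuting sets in two ways. It can use narrow supporting rules, or it can use rules that the refuting sets violate. The next definition makes both ways expensive.

\begin{definition}[Frame]
An \emph{$\eta$-frame} is a family $\D$ of subsets of $F$, each with fewer than $k$ elements, together with a random member $e$ of $\D$, such that
\begin{enumerate}[label=(F\arabic*),nosep]
\item $\Pr[e\subseteq W]\le\eta$ for every $W\subseteq F$ with $|W|<n^{1-\beta}/2$, and
\item $\Pr[S\subseteq e]\cdot\tau^{|P\setminus S|}\le\eta$ whenever $S\subseteq P\subseteq F$, $|P|\le k$ and $P\notin\D$.
\end{enumerate}
\end{definition}

Intuitively, (F1) says that a narrow rule supports few examples. Condition (F2) says that a set which is likely to occur inside a noisy example is itself an example, so no hypothesis may forbid it.

\begin{proposition}[Gap of a frame]\label{prop:gap}
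Assume \eqref{eq:large}. Let $(\D,e)$ be an $\eta$-frame, and let $B=B(\Gamma,\mathcal E)$ admit exactly the members of $\D$ and the refuting sets. Then the task $T=\langle B,\{M_I\mid I\in\D\}\rangle$ is solvable, and
\begin{enumerate}[label=(\roman*),nosep]
\item if $\Phi$ is true, then $\opt(T)\le k$;
\item if $\Phi$ is false, then every extended solution of $T$ has at least $1/((2^k+1)\eta)$ rules.
\end{enumerate}
\end{proposition}

For an almost linear gap we need a frame with constant $k$ in which $\eta$ is close to $1/|\D|$. We obtain it from the explicit somewhere condensers with a constant number of blocks. A distribution has \emph{min-entropy} at least $t$ if no value has probability above $2^{-t}$.

\begin{proposition}[Barak et al.\ 2010; Raz 2005; Zuckerman 2007]\label{prop:cond}
For every $0<\beta<1$ there are an integer $D$ and a constant $\alpha>0$ with the following property. For all sufficiently large $\ell$ there is a map $\mathrm{Con}:\{0,1\}^\ell\to(\{0,1\}^{\ell'})^D$ with $\ell'\ge\alpha\ell$, uniformly computable in polynomial time. If $X$ has min-entropy at least $\beta\ell$, then $\mathrm{Con}(X)$ is within statistical distance $1/2$ of a convex combination of distributions, in each of which some block has min-entropy at least $(1-\beta)\ell'$.
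\end{proposition}

Put $m=2^\ell$ and $n=2^{\ell'}$. Let $e\subseteq F$ be the set of blocks of $\mathrm{Con}(\sigma)$ for a uniformly random $\sigma\in\{0,1\}^\ell$, and define
\begin{equation}\label{eq:frame}
\D=\bigl\{S\cup J\ \bigm|\ S,J\subseteq F,\ \ \Pr[S\subseteq e]\cdot n^{-|J|}\ge1/m\bigr\}.
\end{equation}

\begin{lemma}[An almost optimal frame]\label{lem:frame}
Let $k=D+\lfloor1/\alpha\rfloor+1$. For all sufficiently large $\ell$, the pair $(\D,e)$ is an $m^{14\beta-1}$-frame, and $\D$ can be listed in time polynomial in $m$. Moreover,
\[
m^{1-\beta}\le|\D|\le k2^Dm\qquad\text{and}\qquad m^\alpha\le n\le m^{2\beta}.
\]
\end{lemma}

\subsection{Main results}

\begin{theorem}[Constant versus almost linear]\label{thm:main}
For every $0<\eps<1$ there are an integer $k$ and a deterministic polynomial-time map from formulas $\Phi$ to solvable ordinary complete tasks $T$, of size $N$ and with $|\A|\le N^\eps$, such that
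\begin{enumerate}[label=(\roman*),nosep]
\item if $\Phi$ is true, then $T$ has a solution with at most $k$ normal rules;
\item if $\Phi$ is false, then every extended solution of $T$ has more than $N^{1-\eps}$ rules.
\end{enumerate}
\end{theorem}

The background in this theorem has a rule for each example. The family of all sets with fewer than $k$ elements is a weaker frame, but it needs neither these rules nor Proposition~\ref{prop:cond}.

\begin{theorem}[Small backgrounds]\label{thm:small}
There is $\delta>0$ such that, for every fixed $k\ge2$, there is a deterministic polynomial-time map from formulas $\Phi$ to solvable ordinary complete tasks $T$ with the following properties. The background has $O(|\A|)$ rules, each with at most two body literals. If $\Phi$ is true, then $\opt(T)\le k$. If $\Phi$ is false, then every extended solution has more than $|\A|^{\delta k}$ rules.
\end{theorem}

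\begin{corollary}[Complexity of minimal solutions]\label{cor:complete}
Given a complete task $T$ for poss-NLPs and an integer $K$, deciding whether $T$ has a solution with at most $K$ rules is $\Sigma_2^p$-complete. This remains true for ordinary tasks and every fixed $K\ge2$.
\end{corollary}

\begin{corollary}[Optimality of memorisation]\label{cor:occam}
Let $f$ be any function, $c\ge0$ and $0<\eps<1$. Suppose that a polynomial-time algorithm with an NP oracle returns, for every solvable ordinary complete task $T$, an extended solution with at most
\[
f(\opt(T))\cdot|\A|^c\cdot N^{1-\eps}
\]
rules. Then $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, and the polynomial hierarchy collapses. If the algorithm is randomised with bounded error, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.
\end{corollary}

\section{Variants of Complete Tasks}\label{sec:variants}

\subsection{Partial examples}

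A partial interpretation assigns truth values to some of the atoms. A \emph{partial task} $\langle B,O^+,O^-\rangle$ consists of an NLP and two lists of partial interpretations (Law et al.\ 2014; Hu et al.\ 2025). A hypothesis $H$ over $\A$ solves it if every member of $O^+$, and no member of $O^-$, extends to a stable model of $B\cup H$. Its size is $\|B\|+|\A|(|O^+|+|O^-|+1)$. Gaps express completeness by a short list of negative examples, which gives the following result.

\begin{corollary}[Hardness for partial examples]\label{cor:partial}
Theorem~\ref{thm:main} also holds for partial tasks.
\end{corollary}

\subsection{Missing constraints}

Two sets of constraints can be combined by union, and the result excludes every model that either of them excludes. Supporting rules behave in the opposite way: their union lets in more models. The large gap of Theorem~\ref{thm:main} depends on this difference, as an adaptation of the sampling method of Bshouty et al.\ (1996) shows.

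\begin{proposition}[Missing constraints can be approximated]\label{prop:constraints}
Suppose that an ordinary complete task has an extended solution consisting of $k$ constraints. Given the task and $k$, a randomised algorithm with an NP oracle finds, with probability at least $2/3$, an extended solution with at most $k(|\A|+1)$ constraints. It runs in time polynomial in $N$ and $k$.
\end{proposition}

\section{Related Work}\label{sec:related}

\subsection{Induction under stable models}

The closest work is that of Hu et al.\ (2025), from which we take the tasks, the measure of minimality and the program $\PPE$. Algorithm \textsc{Memorise} is their construction, with negative examples blocked in groups. When both kinds of examples are listed explicitly as total interpretations, as in their basic task, a hypothesis can be verified in polynomial time, and an NP oracle finds a minimal one. Corollary~\ref{cor:occam} shows how much changes when the list is declared complete.

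Law et al.\ (2018) proved that the existence of a solution is $\Sigma_2^p$-complete for propositional learning from answer sets. There the permitted rules are part of the input, so a reduction can dictate the form of the hypothesis. Here every rule is permitted and all our tasks are solvable. The lower bound has to cover arbitrary programs that are almost as large as the input.

The rules $g\lto o$ are an instance of saturation (Eiter and Gottlob 1995). Lifschitz and Razborov (2006) showed that the stability test of a normal program can perform a P-complete computation. We use this ability to keep a computation out of the sight of the hypothesis.

\subsection{Hardness of minimisation}

Pitt and Valiant (1988) proved that finding a consistent DNF with a fixed number $k\ge2$ of terms is NP-hard. Our $k$ supporting rules resemble the colour classes in their reduction. Alekhnovich et al.\ (2008) proved strong NP-hardness results for learning DNF with larger hypotheses. These problems have explicit negative examples and can be solved with an NP oracle.

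Umans (1999) introduced dispersers as a tool for amplifying gaps in $\Sigma_2^p$ minimisation problems, and our use of a condenser follows that idea. Dick and Umans (2009) proved $\Sigma_2^p$-hardness within factors $N^{1/3-\eps}$ and $N^{1/2-\eps}$ for variants of DNF minimisation. For one variant they gave a matching randomised algorithm with an NP oracle. We know of no earlier gap between a constant and $N^{1-\eps}$ for the induction of logic programs.

Lemma~\ref{lem:decode} combines the collision argument of the leftover hash lemma (Impagliazzo et al.\ 1989) with a search over prefixes, as in list decoding algorithms descending from Goldreich and Levin (1989).

\section{Concluding Remarks}\label{sec:conclusion}

We have determined the complexity of minimal solutions of complete tasks and the optimal exponent for approximating them. Unless the polynomial hierarchy collapses, no polynomial-time learner with an NP oracle can guarantee a polynomial saving over memorisation, even when only a constant number of rules is missing. Constraints, choice rules and disjunction do not help.

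Three questions remain open. First, our proofs need a background with positive loops, and we do not know whether the same gap holds for tight or empty backgrounds. Second, a hypothesis with hidden invented atoms could count the features and so solve our tasks with few rules. The approximability of induction with such atoms is a separate problem. Third, the constant $k$ in Theorem~\ref{thm:main} depends on $\eps$, and we do not know the best exponent for a given $k$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A. and Pitassi, T. 2008. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.} 74, 16--34.
\item Barak, B., Kindler, G., Shaltiel, R., Sudakov, B. and Wigderson, A. 2010. Simulating independence: New constructions of condensers, Ramsey graphs, dispersers, and extractors. \emph{J. ACM} 57(4).
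\item Bellare, M., Goldreich, O. and Petrank, E. 2000. Uniform generation of NP-witnesses using an NP-oracle. \emph{Inf. Comput.} 163, 510--526.
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. 1987. Occam's razor. \emph{Inf. Process. Lett.} 24, 377--380.
\item Bshouty, N., Cleve, R., Gavald\`a, R., Kannan, S. and Tamon, C. 1996. Oracles and queries that are sufficient for exact learning. \emph{J. Comput. Syst. Sci.} 52, 421--433.
\item Dick, K. and Umans, C. 2009. Improved inapproximability factors for some $\Sigma_2^p$ minimization problems. ECCC TR09-107.
\item Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. \emph{Ann. Math. Artif. Intell.} 15, 289--323.
\item Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In \emph{Proc. ICLP/SLP}, 1070--1080.
\item Goldreich, O. and Levin, L. 1989. A hard-core predicate for all one-way functions. In \emph{Proc. STOC}, 25--32.
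\item Hu, H., Wang, Y., Huang, Y. and Wang, K. 2025. Inductive learning for possibilistic logic programs under stable models. arXiv:2510.07069.
\item Impagliazzo, R., Levin, L. and Luby, M. 1989. Pseudo-random generation from one-way functions. In \emph{Proc. STOC}, 12--24.
\item Law, M., Russo, A. and Broda, K. 2014. Inductive learning of answer set programs. In \emph{Proc. JELIA}, 311--325.
\item Law, M., Russo, A. and Broda, K. 2018. The complexity and generality of learning answer set programs. \emph{Artif. Intell.} 259, 110--146.
\item Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? \emph{ACM Trans. Comput. Log.} 7, 261--268.
\item Lifschitz, V., Tang, L. and Turner, H. 1999. Nested expressions in logic programs. \emph{Ann. Math. Artif. Intell.} 25, 369--389.
\item Nicolas, P., Garcia, L., St\'ephan, I. and Lef\`evre, C. 2006. Possibilistic uncertainty handling for answer set programming. \emph{Ann. Math. Artif. Intell.} 47, 139--181.
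\item Pitt, L. and Valiant, L. 1988. Computational limitations on learning from examples. \emph{J. ACM} 35, 965--984.
\item Raz, R. 2005. Extractors with weak random seeds. In \emph{Proc. STOC}, 11--20.
\item Sakama, C. and Inoue, K. 2009. Brave induction: A logical framework for learning from incomplete information. \emph{Mach. Learn.} 76, 3--35.
\item Stockmeyer, L. 1976. The polynomial-time hierarchy. \emph{Theor. Comput. Sci.} 3, 1--22.
\item Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{Proc. FOCS}, 465--474.
\item Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory Comput.} 3, 103--128.
\end{list}}

\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mem}]
There are at most $|\A||E^+|$ rules in $\PPE(E^+)$ and at most $|\A|(|E^+|+1)$ gap rules. The total is at most $2N$, and all these rules can be listed in polynomial time.

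Under either hypothesis of the statement, $E^+$ is incomparable and coherent with $\ov B$, by Proposition~\ref{prop:hu}. The body of a gap rule is false in every example, so coherence is preserved when the gap rules are added to $\ov B$. By Proposition~\ref{prop:hu}, every example is a poss-stable model of $\ov B\sqcup\ov H$, where $\ov H$ is the output.

By Proposition~\ref{prop:proj}, it remains to show that every stable model of $B\cup H$ is the projection of an example. An interpretation outside $\mathcal L$ extends a gap and violates its rule. This leaves the interpretation $\A$, in the case where it is not such a projection.

If $E^+\ne\emptyset$, then $\A$ properly contains a stable model of the NLP $B\cup H$, so it is not stable. If $E^+=\emptyset$, then every rule of $H$ has a negative body literal, so $(B\cup H)^\A=B^\A$. Were $\A=\Cn(B^\A)$, it would be a stable model of every normal extension of $B$ over $\A$, and the task would be unsolvable.
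\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
One oracle call checks whether a given hypothesis is a solution. We first test the empty hypothesis. Then, for each atom $a$, call a literal $b$ or $\Not b$ \emph{allowed} if it meets two conditions:
\begin{enumerate}[label=(\alph*),nosep]
\item for every $M\in E^+\setminus\SM(B)$, we have $b\in\Cn(B^M)$ if the literal is positive, and $b\notin M$ if it is negative;
\item it is true in every $M\in\SM(B)\setminus E^+$ with $a\notin M$.
\end{enumerate}
Condition (b) takes one oracle call. Let $\rho_a$ be the rule with head $a$ whose body consists of all allowed literals. The algorithm tests each $\{\rho_a\}$. We show that if $\{\rho\}$ is a solution and $\rho$ has head $a$, then $\{\rho_a\}$ is a solution. Recall that a stable model stays stable when a rule that it satisfies is added.

For $M$ as in (a), the reduct of $\rho$ must fire on $\Cn(B^M)$. Every $M$ as in (b) must violate $\rho$. Hence the body of $\rho$ is contained in the body of $\rho_a$.

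Let $M\in E^+$. It satisfies $\rho$, and therefore $\rho_a$. If $M\in\SM(B)$, it stays stable. Otherwise the reducts of both rules fire on $\Cn(B^M)$. The reducts of both programs then have the least model $\Cn(B^M\cup\{a\lto\})$, which is $M$.

Suppose now that $M\notin E^+$ is a stable model of $B\cup\{\rho_a\}$. If $a\in M$, then $M$ satisfies $\rho$, and the reduct of $\rho$ fires whenever that of $\rho_a$ does. So $M\in\SM(B\cup\{\rho\})$, a contradiction. If $a\notin M$, then $\rho_a$ is not used in deriving $M$, so $M\in\SM(B)$. By (b), $M$ violates $\rho_a$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
The reduct $B^{M_I}$ contains the facts $\enc(I)$ and does not mention $p$. Until $o$ is derived, the rules $g\lto o$ cannot fire and the gate rules evaluate $\Gamma$. So $o$ is derived exactly when $I$ is admitted. In that case all gates follow, and $\Cn(B^{M_I})=M_I\setminus\{p\}$.

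(i) Let $\Vio(\rho)$ be the family of all $I\subseteq F$ such that $M_I$ violates $\{\rho\}^{M_I}$. Let $\Sup(\rho)$ be the family of all $I$ such that $M_I\setminus\{p\}$ violates $\{\rho\}^{M_I}$. Each family is defined by a conjunction of conditions on single atoms. For $u_f$ and $v_f$, such a condition says $f\in I$ or $f\notin I$. For a gate or for $p$, it does not depend on $I$. Thus both families are intervals.

If $I$ is admitted, the subsets of $M_I$ that satisfy $B^{M_I}$ are exactly $M_I$ and $M_I\setminus\{p\}$. Hence $M_I$ is stable exactly when the first satisfies $H^{M_I}$ and the second does not.

(ii) Let $M$ be a stable model of $B\cup H$. It contains exactly one of $u_f,v_f$ for each $f$. The rules $o\lto\Not o$, $p\lto\Not p$ and $g\lto o$ force it to contain $p$ and all gates. So $M=M_I$ for some $I$. As $H$ derives only $p$, the atom $o$ is derived by $B^{M_I}$, and $I$ is admitted. For the $j$th rule of $H$ we have $\Vio=\emptyset$ and $\Sup=[\emptyset,F\setminus F_j]$. The claim now follows from (i).
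\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $\mathbb F$ be the field with $q^5$ elements, and let $\pi:\mathbb F\to V$ be an $\mathbb F_2$-linear surjection onto a space with $q^2$ elements. Identify $\Omega$ with $\mathbb F^2\times V$.

A \emph{key} is a pair $\kappa=(j,z)$, where $1\le j\le k$ and $z$ is a nonempty bit string of length at most $r$. Let $f_\kappa$ be the polynomial whose coefficients, in increasing order of degree, are the bits of $0^{j-1}1z1$. Distinct keys have distinct polynomials, of degree less than $k+r+1\le q/2$. Put
\[
G_\kappa=\{(t,a,\pi(a f_\kappa(t)))\mid t,a\in\mathbb F\},\qquad\text{so that } |G_\kappa|=q^{10}.
\]
Let $\kappa\ne\kappa'$. The two polynomials agree on at most a fraction $q^{-4}/2$ of the points $t$. For any other $t$, the value $\pi(a(f_\kappa(t)-f_{\kappa'}(t)))$ is zero for a fraction $q^{-2}$ of the $a$. Therefore
\begin{equation}\label{eq:overlap}
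|G_\kappa\cap G_{\kappa'}|\le q^{10}\,(q^{-2}+q^{-4}/2)\le2q^8.
\end{equation}
Let $U_{x,j}$ be the union of the sets $G_{(j,z)}$ over the nonempty prefixes $z$ of $x$, including $x$ itself. Define
\[
Z_{x,j}=U_{x,j}\setminus\bigcup_{j'\ne j}U_{x,j'}.
\]
Property (i) is immediate.

For (ii), fix $Y$ with $|Y|\ge q^{11}$. Call a key $\kappa$ \emph{light} if $|G_\kappa\cap Y|\le q^9/2$. If $Y\cap Z_{x,j}=\emptyset$, then $(j,z)$ is light for every nonempty prefix $z$ of $x$. Indeed, $G_{(j,z)}\cap Y$ is then covered by fewer than $kr$ other sets $G_{\kappa'}$, so by \eqref{eq:overlap} it has at most $2krq^8\le q^9/2$ elements.

Suppose that there are $L\ge1$ light keys. Let $\nu$ be the distribution of a uniform element of $G_\kappa$ for a uniform light key $\kappa$, and let $\nu_0$ be uniform on $\Omega$. Then $\nu(Y)\le1/(2q)$ and $\nu_0(Y)\ge1/q$, so $\|\nu-\nu_0\|_1\ge1/q$. By \eqref{eq:overlap},
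\[
\|\nu\|_2^2\le q^{-10}\,(1/L+q^{-2}+q^{-4}/2).
\]
The Cauchy--Schwarz inequality gives
\[
q^{-2}\le\|\nu-\nu_0\|_1^2\le q^{12}\|\nu-\nu_0\|_2^2=q^{12}\|\nu\|_2^2-1\le q^2/L+q^{-2}/2.
\]
Hence $L\le2q^4$.

Let $\Lambda(Y)$ list, in lexicographic order, the strings $x\in\{0,1\}^r$ for which there is $j$ such that $(j,z)$ is light for every nonempty prefix $z$ of $x$. It has at most $2q^4$ members and contains all the required strings. To compute it, start with the $2k$ keys with $|z|=1$ and repeatedly extend the light ones by one bit. At most $2k+4q^4$ keys are tested, each in time $q^{O(1)}$. The field can be constructed by exhaustive search within the same bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By \eqref{eq:large} we have $q\ge4k|\varphi|$, so Lemma~\ref{lem:decode} applies. The examples form a nonempty incomparable list of models of $B$. Thus $T$ is solvable by Proposition~\ref{prop:mem}.

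(i) Let $x$ have no refutation. Let $F_j$ be the set of features whose class lies in $Z_{x,j}$, and let $H$ consist of the rules $p\lto\Not\{u_f\mid f\in F_j\}$ for $1\le j\le k$.

A member of $\D$ has fewer than $k$ elements, so it misses one of the $k$ disjoint sets $F_j$. Suppose that a refuting set $I$ misses $F_j$. Then $Y(I)\cap Z_{x,j}=\emptyset$, so $x\in\Lambda(Y(I))$. The signature of $I$ would then contain a refutation of $x$, which is impossible. By Lemma~\ref{lem:interval}(ii), $H$ is a solution.

(ii) Let every $x$ have a refutation. Suppose that $H$ is an extended solution with $|H|(2^k+1)\eta<1$. We construct at random a refuting set $I$ for which $M_I$ is stable.

\emph{Step 1: a wide supporting rule.} By Lemma~\ref{lem:interval}(i), every member of $\D$ lies in $\Sup(\rho)$ for some $\rho\in H$. Fix one such rule for each member. Draw $e$, let $\rho$ be its rule, and write $\Sup(\rho)=[P_\rho,W]$. The experiment \emph{fails} if $|W|<n^{1-\beta}/2$. Since $e\subseteq W$, condition (F1) and a union bound over $H$ show that it fails with probability at most $|H|\eta$.

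\emph{Step 2: a refuting set supported by that rule.} Suppose that the experiment does not fail. Then $|W|\ge2n/q$. Call a class \emph{rich} if it contains at least $n/q^{13}$ elements of $W$, and let $Y$ be the set of rich classes. The other classes contain at most $n/q$ elements of $W$ in total. Every class has $n/q^{12}$ elements, so $|Y|\ge q^{11}$.

Choose a refutation for each string in $\Lambda(Y)$. Concatenate them and pad the result with zeros to length $|Y|$. This prescribes one bit for each rich class.

Start from $e$. Independently for each rich class $\omega$, add a uniformly random subset of $(W\cap\omega)\setminus e$ of the size that brings the number of elements in $\omega$ to $k$ or $k+1$, whichever has the prescribed parity. By \eqref{eq:large}, at least $(k+1)/\tau$ elements are available in each rich class. Let $I$ be the resulting set.

A class that is not rich contains at most $|e|<k$ elements of $I$. Hence $Y(I)=Y$, and $I$ is refuting. Also $P_\rho\subseteq e\subseteq I\subseteq W$, so $I\in\Sup(\rho)$.

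A uniform $a$-subset of a $b$-set contains $j$ given elements with probability at most $(a/b)^j$. It follows that, for every value of $e$ that does not fail and every $J\subseteq F\setminus e$,
\begin{equation}\label{eq:noise}
\Pr[J\subseteq I\mid e]\le\tau^{|J|}.
\end{equation}

\emph{Step 3: violations are unlikely.} Let $\rho'\in H$ have a nonempty interval $\Vio(\rho')=[P',W']$. This interval contains $P'$ and no member of $\D$, so $P'\notin\D$. If $|P'|\le k$, put $P=P'$. Otherwise let $P$ be any $k$-subset of $P'$. In both cases $P\notin\D$ and $|P|\le k$, and $I\in\Vio(\rho')$ implies $P\subseteq I$. Split this event according to the value $S$ of $P\cap e$. By \eqref{eq:noise} and (F2),
\[
\Pr[\text{no failure and } I\in\Vio(\rho')]\ \le\ \sum_{S\subseteq P}\Pr[S\subseteq e]\,\tau^{|P\setminus S|}\ \le\ 2^k\eta.
\]

The probability of a failure or a violation is thus at most $|H|(2^k+1)\eta<1$. So some refuting set $I$ lies in $\Sup(\rho)$ for a rule of $H$ and in $\Vio(\rho')$ for none. It is admitted, so $M_I\in\SM(B\cup H)$ by Lemma~\ref{lem:interval}(i). But $|I|\ge k$, so $M_I$ is not an example. This contradicts the choice of $H$.
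\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Write $e_\sigma$ for the set of blocks of $\mathrm{Con}(\sigma)$, and put $w(S)=\Pr[S\subseteq e]$. We first show that
\begin{equation}\label{eq:expand}
\text{if } e_\sigma\subseteq W \text{ for at least } m^\beta \text{ strings } \sigma,\quad\text{then}\quad |W|\ge n^{1-\beta}/2.
\end{equation}
Let $X$ be uniform on these strings. The event that all blocks lie in $W$ has probability $1$ under $\mathrm{Con}(X)$. Under the convex combination in Proposition~\ref{prop:cond}, its probability is therefore at least $1/2$. By the min-entropy bound, that probability is at most $|W|/n^{1-\beta}$. This proves \eqref{eq:expand}.

\emph{The frame conditions.} Every $e_\sigma$ lies in $\D$, because $w(e_\sigma)\ge1/m$. Since $\ell'\ge\alpha\ell$, we have $n\ge m^\alpha$. Thus the sets in \eqref{eq:frame} satisfy $|S|\le D$ and $|J|\le1/\alpha$, and every member of $\D$ has fewer than $k$ elements. By \eqref{eq:expand}, the probability in (F1) is below $m^{\beta-1}\le m^{14\beta-1}$.

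For (F2), let $S\subseteq P\notin\D$ and $j=|P\setminus S|$. By \eqref{eq:frame}, $w(S)n^{-j}<1/m$. As $w(S)\le1$,
\[
w(S)\,\tau^j\ \le\ \bigl(w(S)\,n^{-j}\bigr)^{1-14\beta}\ <\ m^{14\beta-1}.
\]

\emph{The sizes.} Each $e_\sigma$ has at most $2^D$ subsets, so $\sum_Sw(S)\le2^D$. For a given $j$, at most $2^Dm/n^j$ sets $S$ have $w(S)\ge n^j/m$, and at most $n^j$ sets $J$ have size $j$. Summing over $0\le j\le1/\alpha$ gives $|\D|\le k2^Dm$. Enumerating all $\sigma$ and all subsets of $e_\sigma$ computes the nonzero values of $w$, and hence lists $\D$ in polynomial time.

For large $\ell$ we have $D<n^{1-\beta}/2$. By \eqref{eq:expand}, each set $e_\sigma$ then arises from fewer than $m^\beta$ strings, so $|\D|\ge m^{1-\beta}$. Finally, apply \eqref{eq:expand} to the union of the sets $e_\sigma$ for any $\lceil m^\beta\rceil$ strings $\sigma$. This gives $n^{1-\beta}\le2D\lceil m^\beta\rceil$, and hence $n\le m^{2\beta}$ for large $\ell$.
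\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a rational $\beta$ with $0<\beta\le\eps/(15+4c_0)$. Take $D$, $\alpha$ and $k$ from Proposition~\ref{prop:cond} and Lemma~\ref{lem:frame}. Given $\Phi$, choose $\ell=O(\log|\varphi|)+O(1)$ such that $m^{\alpha\beta}\ge k|\varphi|$ and $\ell$ exceeds a sufficiently large constant depending only on $\eps$. Then $m$ is polynomial in $|\varphi|$, and \eqref{eq:large} holds.

Let $(\D,e)$ be the frame of Lemma~\ref{lem:frame}, and let $\Gamma$ recognise the refuting sets. The task
\[
T=\langle B(\Gamma,\D),\ \{M_I\mid I\in\D\}\rangle
\]
can be constructed in polynomial time. We have $|\A|\le n^{c_0}\le m^{2c_0\beta}$ and $|\D|\le N=O(|\D|\,|\A|)$. Since $m$ is large,
\[
m^{1/2}\le N\le m^{1+3c_0\beta}.
\]
In particular, $|\A|\le N^{4c_0\beta}\le N^\eps$.

By Proposition~\ref{prop:gap}, $T$ is solvable and (i) holds. If $\Phi$ is false, the number of rules in any extended solution is at least
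\[
\frac{m^{1-14\beta}}{2^k+1}\ >\ m^{1-15\beta}\ \ge\ N^{(1-15\beta)/(1+3c_0\beta)}\ \ge\ N^{1-(15+3c_0)\beta}\ \ge\ N^{1-\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\beta=1/15$, so that $\tau=n^{-1/15}$. Choose $n$ polynomial in $|\varphi|$, satisfying \eqref{eq:large} and exceeding a sufficiently large constant depending on $k$. Let $\D$ consist of all sets with fewer than $k$ features, and let $e$ be a uniform $(k-1)$-subset of $F$.

This is an $\eta$-frame for $\eta=n^{-(k-1)/15}$. For (F1), we have $\Pr[e\subseteq W]\le(|W|/n)^{k-1}\le\eta$. In (F2), the set $P$ has exactly $k$ elements and $\Pr[S\subseteq e]\le(k/n)^{|S|}\le\tau^{|S|}$, so the product is at most $\tau^k\le\eta$.

Let $\Gamma$ recognise the sets that are refuting or have fewer than $k$ elements. The background $B(\Gamma,\emptyset)$ has $O(|\A|)$ rules with at most two body literals each. There are polynomially many examples, since $k$ is fixed. Proposition~\ref{prop:gap} applies. As $(k-1)/15\ge k/30$ and $n$ is large, its lower bound is
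\[
\frac{n^{(k-1)/15}}{2^k+1}\ >\ n^{k/40}\ \ge\ |\A|^{k/(40c_0)}.
\]
So we may take $\delta=1/(40c_0)$.
\end{proof}

In both reductions $N\ge|\A|\ge n\ge|\varphi|$. By padding $\varphi$, we may assume in the next three proofs that $N$ and $|\A|$ exceed any given constant.

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Hardness follows from Theorem~\ref{thm:small} with $k=K$. For membership, Proposition~\ref{prop:mem} allows us to guess a hypothesis $\ov H$ with at most $\min(K,2N)$ rules. We check in polynomial time that every example is a poss-stable model. By Proposition~\ref{prop:proj}, it remains to check that every stable model of $B\cup H$ is the projection of an example, which is a coNP condition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:occam}]
Apply Theorem~\ref{thm:main} with $\eps'=\eps/(c+2)$ and run the algorithm on the resulting task. If $\Phi$ is true, the number of rules returned is at most
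\[
\max_{i\le k}f(i)\cdot N^{c\eps'+1-\eps}\ =\ \max_{i\le k}f(i)\cdot N^{1-2\eps'}\ \le\ N^{1-\eps'}.
\]
If $\Phi$ is false, it exceeds $N^{1-\eps'}$. Counting the rules therefore decides $\Phi$, with bounded error in the randomised case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Take the task $\langle B,E^+\rangle$ given by Theorem~\ref{thm:main} for $\eps/3$. Let $O^+=E^+$, and let $O^-$ be the list of gaps of $E^+$. A program satisfies these examples exactly when its set of stable models is $E^+$. So the two tasks have the same solutions and the same extended solutions. The new size $N'$ satisfies $N\le N'\le(|\A|+1)N\le2N^{1+\eps/3}$. For large $N$ this gives $(N')^{1-\eps}\le N^{1-\eps/3}$ and $|\A|\le(N')^\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constraints}]
Let $a=|\A|$. Adding constraints removes exactly the stable models that violate them. In a constraint, $\Not\Not b$ may be replaced by $b$, so there are at most $4^a$ constraints to consider.

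The algorithm works in rounds. Let $R$ be the set of stable models of $B$ that lie outside $E^+$ and satisfy all constraints chosen so far. If $R=\emptyset$, which the oracle can test, stop. Otherwise draw $t=2ak+a+3$ independent uniform elements of $R$. Membership in $R$ is decidable in polynomial time, so this can be done with an NP oracle and negligible probability of failure (Bellare et al.\ 2000). Use the oracle to find $k$ constraints that hold in all examples and together exclude every drawn element. They exist by assumption. Add them to the hypothesis.

A fixed tuple of $k$ constraints that leaves more than half of $R$ excludes all drawn elements with probability less than $2^{-t}$. So a round fails to halve $R$ with probability at most $4^{ak}2^{-t}=2^{-a-3}$. Initially $|R|\le2^a$. Hence, with probability at least $2/3$, the set $R$ is empty after at most $a+1$ rounds.
\end{proof}

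\end{document}
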